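\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Minimax Price of an Unknown Population\\ in Personalized Federated Unsupervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the hierarchical Bayes view of personalized learning, $m$ clients draw their data distributions from an unknown population, and each client holds $n$ samples. The best a client can hope for is the posterior predictive distribution of an oracle that knows the population. We determine how closely collaboration can approach this oracle for general data models. Suppose that the clients' model has metric entropy $s$ and likelihood ratios at most $B\le\infty$, and that the population is described by $K\le m$ bits. Then the worst-case minimax regret is
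\[
\frac{K}{mn}\,\min\{s,\sqrt{Bs}\}
\]
up to logarithmic factors, once $n$ exceeds $\min\{s,\sqrt{Bs}\}$ by a polylogarithmic factor. The complexities of the two levels of the hierarchy therefore multiply. The pooled rate $K/(mn)$, which holds on average over sample sizes, is unattainable at a fixed sample size. We assume neither smoothness nor identifiability. The upper bounds are oracle inequalities, and they give finite-sample guarantees for personalized PCA, autoencoders and diffusion models. One of them rests on a structural fact: every bounded posterior mean is close, in $L^2$ under the true distribution, to a function of degree $\tilde O(s)$ in the samples.
\end{abstract}

\section{Introduction}
A client that wants to generate samples from its own distribution, or to find low-dimensional structure in it, rarely has enough data to do so alone. Other clients have more data, but from other distributions. Ozkara, Huang, Zhou and Diggavi \cite{adept} address this with a hierarchical Bayes model. The clients' distributions come from a common population, which is learned collaboratively and then used as a prior. Their \texttt{ADEPT} criterion leads to algorithms for PCA, autoencoders and diffusion models that converge to stationary points. On the statistical side, they show that collaboration can beat local training for Gaussian clients in a Gaussian population, in the limit of infinitely many clients.

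The hierarchical model comes with a benchmark. An oracle that knows the population gives each client its posterior predictive distribution, and no method has smaller expected log loss. So the value of collaboration is decided by one question: \emph{with $m$ clients and $n$ samples per client, how close can one come to the oracle?}

The difficulty is that the data reveal at most the joint law of $n$ samples from one client. The oracle's output is the conditional law of sample $n+1$, which no client has. For Gaussian and Poisson data, the formulas of Tweedie and Robbins close this gap. There is no such formula when a client's distribution is given by a neural network, and the population need not even be identifiable. We answer the question without one. The contributions are the following.

\noindent\textbf{The minimax regret:} Theorem~\ref{thm:main} shows that the worst-case regret is $\tilde\Theta(\min\{s,\sqrt{Bs}\}K/(mn))$. Here $s/n$ is the usual rate for a client that learns alone. The dependence on $s$ is $\sqrt s$ for bounded likelihood ratios and becomes linear when $B$ reaches $s$. Section~\ref{sec:lower} proves the lower bound for the whole range of $B$, with no logarithmic loss.

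\noindent\textbf{Arbitrary models:} Section~\ref{sec:general} analyzes the criterion of \cite{adept} with the client parameters integrated out instead of optimized. Theorem~\ref{thm:general} bounds its regret by $\tilde O(s/n)$ times the cost of learning the population. It needs no regularity and no sample splitting, and it also holds for fixed clients.

\noindent\textbf{Bounded likelihood ratios:} Section~\ref{sec:bounded} improves the factor $s/n$ to $\sqrt{Bs}/n$, in Kullback--Leibler (KL) divergence. This bound is informative even when no client could learn anything useful alone.

\noindent\textbf{PCA, autoencoders and diffusion models:} Section~\ref{sec:app} specializes the results. For example, a diffusion model with $d_w$ shared weights and a $d_e$-dimensional client embedding has regret $\tilde O(d_ed_w/(mn))$. The number of local samples has to exceed only $d_e$, up to logarithms.

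\noindent\textbf{Related work:}
For personalized diffusion models, \cite{spire} analyzes a shared backbone with client embeddings on two-component Gaussian mixtures. Wu and Huang \cite{wuhuang} bound the total error of such models by a shared term plus a local term, and obtain minimax rates in a structured nonparametric family. Such bounds contain a local term that persists as $m\to\infty$, and they do not compare it with the error of the oracle.

Regret against the oracle is the classical criterion of empirical Bayes \cite{robbins}. Jiang and Zhang \cite{jz} bounded it by the Hellinger distance between marginal densities in the Gaussian location model. See \cite{sg} for the multivariate case and \cite{jpw} for the Poisson model. Chen and Wu \cite{chenwu} obtained the sharp Gaussian inequality by combining polynomial approximation with a Bernstein inequality. Section~\ref{sec:general} follows their plan. The new step is an approximation theorem that holds for every likelihood. With replicated data and unknown noise, Aurora \cite{aurora} competes with oracles built from $n-1$ of the $n$ samples. Normal approximation of sample means \cite{cdi} gives regret $\tilde O(1/m+1/n)$ relative to the local error. Both guarantees leave a term that does not vanish with $m$. For identifiability from grouped samples, see \cite{vs}.

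Information-theoretic analyses of meta-learning \cite{baxter,jeon} hold for general models. They use the chain rule, which bounds the regret \emph{averaged over sample sizes} $0,\dots,n-1$ by $K/(mn)$. Our lower bound shows that this rate fails at the sample size the clients actually have.

We borrow several further ideas. Replacing real samples by synthetic ones comes from sample amplification \cite{amp}. The lower bound places an all-or-nothing transition (see \cite{nwz}) inside an Assouad construction over priors (see \cite{pw}). The contraction lemma follows \cite{lecam,walker}, and the two estimators of the population come from \cite{bc} and \cite{yb}.

\section{Problem Formulation}\label{sec:setup}
We use the following notation.
\begin{itemize}
\item $C$ and $c$ are positive absolute constants that may change from line to line. Throughout, $L=\lceil 4\log(3mn)\rceil$ and $\delta=e^{-L}$.
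\item $h^2(P,Q)=1-\int\sqrt{pq}$ is the squared Hellinger distance. It is jointly convex and at most $\KL(P\|Q)/2$. Factoring $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ gives
\begin{equation}\label{eq:hel}
2h^2\le\int\frac{(p-q)^2}{p+q}\le4h^2,\qquad \Big(\int\phi\,(p-q)\Big)^2\le4h^2\int\phi^2(p+q).
\end{equation}
\item For $F\in L^2(Q^{\otimes N})$, we write $F=\sum_{S\subseteq[N]}F_S$ for the orthogonal Hoeffding decomposition \cite{es}, and $F^{>D}=\sum_{|S|>D}F_S$.
\end{itemize}

\subsection{The hierarchical model and its oracle}
A \emph{model} is a jointly measurable family of densities $\{p_\theta:\theta\in\Theta\}$. We abbreviate $h(P_\theta,P_{\theta'})$ to $h(\theta,\theta')$. A \emph{population} is a probability measure $G$ on $\Theta$. Client $i\in[m]$ has a parameter $\theta_i\sim G$ and a dataset $X_i\sim P_{\theta_i}^{\otimes n}$, independently of the other clients.

Let $P_G^\ell=\int P_\theta^{\otimes\ell}\,G(d\theta)$, with density $p_G$. Let $G_x$ be the posterior given a dataset $x$. The oracle outputs $P_G(\cdot|X_i)=\int P_\theta\,G_{X_i}(d\theta)$. When $p_G(x)=0$ we set posterior means to zero and choose $P_G(\cdot|x)$ arbitrarily. A method uses all the data to output distributions $\hat P_1,\dots,\hat P_m$. Its regrets are
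\[
\Reg=\frac1m\sum_{i=1}^m\E\,h^2\big(P_G(\cdot|X_i),\hat P_i\big),\qquad
\Reg_{KL}=\frac1m\sum_{i=1}^m\E\,\KL\big(P_G(\cdot|X_i)\,\|\,\hat P_i\big).
\]
We have $\Reg\le\Reg_{KL}/2$. When the oracle's risk is finite, $\Reg_{KL}$ is exactly the amount by which $\frac1m\sum_i\E\KL(P_{\theta_i}\|\hat P_i)$ exceeds that risk.

\subsection{Complexity of clients and of populations}
\begin{definition}\label{def:s}
A set $\Theta_0\subseteq\Theta$ has \emph{complexity at most $s$} if $\{P_\theta:\theta\in\Theta_0\}$ is covered by at most $e^s$ Hellinger balls of radius $\sqrt{s/n}$. A population has complexity at most $s$ if it is carried by such a set. The model has \emph{likelihood ratios at most $B$} if $p_\theta\le Bp_{\theta'}$ for all $\theta,\theta'$. The value $B=\infty$ imposes no condition.
\end{definition}

This is the usual entropy condition under which one client can estimate its distribution at rate $s/n$ \cite{lecam,yb}. A Lipschitz model with $d$ bounded parameters has $s=O(d\log n)$. Every model has complexity at most $n$.

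The learner is given a finite family of candidate populations $\{G_\gamma\}_{\gamma\in\Gamma}$ and a hyperprior $\pi$ on $\Gamma$. We measure the cost of learning $G$ by the index of resolvability \cite{bc},
\[
\calR(G)=\min_{\gamma\in\Gamma}\Big\{\KL(P_G^n\|P_{G_\gamma}^n)+\frac2m\log\frac1{\pi(\gamma)}\Big\}.
\]
If $G$ is one of at most $2^K$ candidates and $\pi$ is uniform, then $\calR(G)\le2K/m$.

\subsection{The minimax regret}
Define
\[
\mathfrak M(m,n,s,K,B)=\sup_{\text{model, candidates}}\ \inf_{\text{method}}\ \max_{G\in\{G_\gamma\}}\Reg .
\]
The supremum is over models of complexity at most $s$ with likelihood ratios at most $B$, and over families of at most $2^K$ candidates.

\begin{theorem}[Minimax regret]\label{thm:main}
Let $L\le s\le n$, $K\in[m]$ and $8\le B\le\infty$. Put $\omega=\min\{s,\sqrt{Bs}\}$. If $n\ge CL^3\omega$, then
\[
c\,\frac{\omega K}{mn}\ \le\ \mathfrak M(m,n,s,K,B)\ \le\ CL^3\,\frac{\omega K}{mn}.
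\]
\end{theorem}

The upper bound is Theorem~\ref{thm:general} when $B\ge s$ and Theorem~\ref{thm:bounded} when $B\le s$. The lower bound is Theorem~\ref{thm:lower}. For $B<\infty$ the same statement holds for $\Reg_{KL}$, with an extra factor $L+\log B$ in the upper bound when $B>s$ (Corollary~\ref{cor:loss}).

\begin{remark}
Some condition on $n$ is needed, as secret sharing \cite{shamir} shows. Let a sample be $(U,\theta(U))$, where $U$ is uniform on a large finite field and $\theta$ is a polynomial. Let $G$ be uniform on polynomials of degree less than $n$, and $G'$ on those of degree at most $n$. Then $P_G^n=P_{G'}^n$. With high probability, the oracle for $G$ recovers $\theta$, while the oracle for $G'$ predicts an almost uniform distribution. So for $s=n$, $B=\infty$ and $K=1$, the regret stays above a constant however large $m$ is.
\end{remark}

\section{Personalization for Arbitrary Models}\label{sec:general}
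\begin{algorithm}[h]
\caption{Penalized marginal likelihood}\label{alg:one}
{\bf Input:} Candidates $\{G_\gamma\}_{\gamma\in\Gamma}$ and hyperprior $\pi$.
\begin{algorithmic}[1]
\STATE Each client $i$ reports the numbers $\log p_{G_\gamma}(X_i)$, $\gamma\in\Gamma$.
\STATE The server broadcasts a maximizer $\hat\gamma$ of $\sum_i\log p_{G_\gamma}(X_i)+2\log\pi(\gamma)$.
\end{algorithmic}
{\bf Output:} $\hat P_i=P_{G_{\hat\gamma}}(\cdot|X_i)$ for each client $i$.
\end{algorithm}

The guarantee for Algorithm~\ref{alg:one} does not ask the whole model to be simple. Each population may have its own covering.

\begin{theorem}[Oracle inequality for arbitrary models]\label{thm:general}
Suppose that $G$ and every $G_\gamma$ have complexity at most $s$, where $s\ge L$ and $n\ge CL^2s$. Then Algorithm~\ref{alg:one} satisfies
\[
\Reg\le CL^2\,\frac sn\Big(\calR(G)+\frac1m\Big).
\]
The same bound holds for arbitrary fixed $\theta_1,\dots,\theta_m$, with $G=\frac1m\sum_i\delta_{\theta_i}$. This $G$ always has complexity at most $L$.
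\end{theorem}

\begin{remark}
Integrating out the client parameters matters. For Gaussian clients with $v=\sigma_0^2/n$, the joint maximization in \cite[Section 4]{adept} gives, in the limit, a variance that solves $\hat\sigma^2=2\xi/d+(v+\sigma_*^2)\hat\sigma^4/(\hat\sigma^2+v)^2$. The true variance $\sigma_*^2$ is a solution only if $2\xi/d=v\sigma_*^2/(v+\sigma_*^2)$. A fixed hyperparameter $\xi$ thus reaches the oracle for at most one level of heterogeneity. See also \cite{modular}.
\end{remark}

\subsection{Proof outline for Theorem~\ref{thm:general}}
Complete proofs are in Appendix~\ref{app:general}. The first lemma localizes the posterior.

\begin{lemma}[Contraction]\label{lem:contract}
Let $G,G'$ have complexity at most $s$. For datasets $x$ of any length $\ell\ge n/2$ and any $t\ge0$,
\[
\int\sqrt{p_G(x)p_{G'}(x)}\;(G_x\otimes G'_x)\big\{nh^2(\theta,\theta')>36s+4t\big\}\,dx\le e^{-t}.
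\]
\end{lemma}

The next lemma is the main step. Let $\Pi$ be a prior carried by $\{\theta:h(P_\theta,Q)\le r\}$, and let $|f|\le1$ be a function of $\theta$. Draw $y_1,y_2,\dots$ independently from $Q$. Let $F(S)$ be the posterior mean of $f$ given $(y_j)_{j\in S}$. For disjoint sets $T$ and $E$, define
\[
\partial_TF(E)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}F(E\cup S).
\]

\begin{lemma}[Higher differences of a posterior mean]\label{lem:diff}
For every $k\ge0$, $\ \|\partial_{[k]}F(\emptyset)\|_2\le k!\,(13r)^k$.
\end{lemma}

A Taylor expansion cannot give this, because the likelihood ratios may vanish or have infinite variance. The proof uses instead the fact that conditioning on samples keeps the prior inside the same ball.

\begin{lemma}[Posterior means have low degree]\label{lem:degree}
In the same setting let $F=F([N])$, and suppose $Nr^2\ge1$. For every integer $k\ge1$, we have $\|F^{>D}\|_2^2\le e^{-k}$ with $D=500k^2Nr^2$.
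\end{lemma}

A symmetric function of low degree depends little on any one sample, \emph{relative to its own size}. This limits how fast a Bayesian can learn. For a prior $M$ and $|f|\le1$, let $\theta\sim M$, and define
\[
F_\ell=\E[f(\theta)\mid\text{the first $\ell$ samples}],\qquad V_\ell=\E F_\ell^2 .
\]

\begin{lemma}[Learning curves grow slowly]\label{lem:curve}
If $M$ has complexity at most $s$ and $s\ge L$, then
\[
V_{n+1}-V_n\le CL^2\,\frac sn\,V_{n+1}+C\delta.
\]
\end{lemma}

To compare two populations, we apply this to the question of which one a client came from. Write $d(x)=h^2(P_G(\cdot|x),P_{G'}(\cdot|x))$ for datasets $x$ of length $n$.

\begin{fact}\label{fact:var}
Let $M$ draw a uniform sign $f$, and then draw $\theta$ from $G$ if $f=1$ and from $G'$ if $f=-1$. Regard the sign as part of $\theta$. Then $F_n=(p_G-p_{G'})/(p_G+p_{G'})$, and
\[
V_n\le2h^2(P_G^n,P_{G'}^n),\qquad V_{n+1}-V_n\ge\tfrac12\E\big[(1-F_n^2)^2\,d\big].
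\]
\end{fact}

\begin{lemma}[Exponential inequality]\label{lem:exp}
Let $G,G'$ have complexity at most $s$, where $s\ge L$ and $n\ge CL^2s$. With $\lambda=cn/(L^2s)$,
\[
\int\sqrt{p_G(x)p_{G'}(x)}\;e^{\lambda d(x)}\,dx\le1+Cn\delta.
\]
\end{lemma}

In words, a candidate that predicts badly must also lose likelihood on the data already seen. The argument of Barron and Cover \cite{bc} then gives the theorem.

\section{Personalization under Bounded Likelihood Ratios}\label{sec:bounded}
\begin{algorithm}[h]
\caption{Leave-one-out progressive mixture}\label{alg:two}
{\bf Input:} Candidates $\{G_\gamma\}_{\gamma\in\Gamma}$ and hyperprior $\pi$.
\begin{algorithmic}[1]
\STATE Each client $i$ reports the numbers $\log p_{G_\gamma}(X_i)$, $\gamma\in\Gamma$.
\STATE For each $i$ and $0\le j<m$, the server computes the posterior $\pi_{i,j}$ of $\gamma$ given the first $j$ clients other than $i$.
\STATE The server sends $\hat G_i=\frac1m\sum_{j=0}^{m-1}\sum_\gamma\pi_{i,j}(\gamma)G_\gamma$ to client $i$.
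\end{algorithmic}
{\bf Output:} $\hat P_i=P_{\hat G_i}(\cdot|X_i)$ for each client $i$.
\end{algorithm}

\begin{assumption}\label{ass:B}
The model $\Theta$ has complexity at most $s$ and likelihood ratios at most $B$, where $1\le B\le s\le n$.
\end{assumption}

\begin{theorem}[Oracle inequality for bounded ratios]\label{thm:bounded}
Under Assumption~\ref{ass:B}, if $n\ge CL^3\sqrt{Bs}$, then for every population $G$ Algorithm~\ref{alg:two} satisfies
\[
\Reg_{KL}\le CL^3\,\frac{\sqrt{Bs}}n\Big(\calR(G)+\frac1m\Big).
\]
\end{theorem}

\begin{remark}
The choice $s=n$ is always allowed. For constant $B$ it gives regret $\tilde O(K/(m\sqrt n))$ with no entropy condition at all. Theorem~\ref{thm:lower} shows that this rate is tight.
\end{remark}

\subsection{Proof outline for Theorem~\ref{thm:bounded}}
Write $D_\ell=\KL(P_G^\ell\|P_{G'}^\ell)$. By the chain rule, the KL regret of using the prior $G'$ is $D_{n+1}-D_n$.

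\begin{lemma}[One more sample]\label{lem:kl}
Under Assumption~\ref{ass:B}, any two populations satisfy
\[
D_{n+1}-D_n\le CL^3\,\frac{\sqrt{Bs}}n\,\big(D_{n+1}+n^2\delta\big).
\]
\end{lemma}

To prove this, we fit a distribution to half of the samples. We then replace each remaining sample, with probability $z$, by a synthetic one from the fit. The value of a fixed test between $G$ and $G'$ becomes a polynomial in $z$, and its slope at zero controls $D_{n+1}-D_n$. For a bounded test, this polynomial is bounded on a complex disc of radius about $1/\sqrt{Bs}$. For the clipped log-likelihood ratio, it is also of order $D_{n+1}$ on a slightly shorter real interval. Markov's inequality for polynomials then bounds the slope. Appendix~\ref{app:bounded} gives the details.

\section{The Lower Bound}\label{sec:lower}
\begin{theorem}[The two complexities multiply]\label{thm:lower}
Let $L\le s\le n$, $n\ge CL$, $K\in[m]$ and $8\le B\le\infty$. Then
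\[
\mathfrak M(m,n,s,K,B)\ge c\,\frac K{mn}\min\{s,\sqrt{Bs}\}.
\]
\end{theorem}

In the construction, a client's type becomes visible abruptly, at exactly $n$ samples. The bits of the population govern only the frequencies of the types. Their effect on prediction is therefore concentrated at this sample size.

We begin with a model on $\{0,1\}^J$. Put
\[
\alpha=\frac s{4n},\qquad\beta=\frac{4\alpha}B,\qquad k=\lfloor n\beta\rfloor,\qquad W(t)=\Big(\frac\beta\alpha\Big)^t\Big(\frac{1-\beta}{1-\alpha}\Big)^{n-t},\qquad J=\lfloor W(k)\rfloor,
\]
with $0^0=1$. Note that $\beta\le\alpha/2$ and $\alpha\le1/4$. The function $W$ is nonincreasing, and $\log W(n\beta)$ is $n$ times a KL divergence. Hence $1\le J\le(1-\alpha)^{-n}\le e^{s/2}$.

Under $R_0$ the coordinates are independent Bernoulli$(\alpha)$ variables. For $j\in[J]$, the law $R_j$ is the same except that coordinate $j$ is Bernoulli$(\beta)$. The prior $M$ draws a uniform sign $f$. It takes $j=0$ if $f=-1$, and $j$ uniform on $[J]$ if $f=1$. Define $F_\ell$ and $V_\ell$ as in Section~\ref{sec:general}.

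\begin{lemma}[A steep learning curve]\label{lem:steep}
$V_{n+1}-V_n\ge c\min\{s,\sqrt{Bs}\}/n$.
\end{lemma}

\subsection{Proofs}
\begin{proof}[Proof of Lemma~\ref{lem:steep}]
Let $N_i$ count the ones in coordinate $i$ among the $n$ samples. The likelihood ratio of $f=1$ to $f=-1$ is $Z=\frac1J\sum_iW(N_i)$. Condition on $f=1$ and on the true index $j$.

The mode of $N_j\sim\mathrm{Bin}(n,\beta)$ is $k$ or $k+1$. By Chebyshev's inequality it has mass at least $c/\sqrt{1+n\beta}$. The mass at $k+1$ is at most twice the mass at $k$, so $\Pr(N_j=k)\ge c/\sqrt{1+n\beta}$. The other counts are independent of $N_j$ and satisfy $\E W(N_i)=1$. So with probability at least $c/\sqrt{1+n\beta}$,
\[
1\le\frac{W(N_j)}J\le2\qquad\text{and}\qquad\frac1J\sum_{i\ne j}W(N_i)\le2.
\]
On this event $1\le Z\le4$, so $1-F_n^2=4Z/(1+Z)^2\ge16/25$. Also, the posterior weight of $j$ given $f=1$ is at least $1/3$. The predictive probability of a one in coordinate $j$ is therefore at most $\beta/3+2\alpha/3\le5\alpha/6$ given $f=1$. It equals $\alpha$ given $f=-1$. Thus $d\ge c\alpha$, and Fact~\ref{fact:var} gives $V_{n+1}-V_n\ge c\alpha/\sqrt{1+n\beta}$. Finally, $n\beta=s/B$.
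\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The model.} For $a\in[K]$, let $U_a$ have density $1+u_a/2$ with respect to the uniform law on $u\in\{\pm1\}^K$. Let $P_{(a,j)}=U_a\otimes R_j$ for $0\le j\le J$. There are $K(J+1)\le2me^{s/2}\le e^s$ such distributions. Their likelihood ratios are at most $3\alpha(1-\beta)/(\beta(1-\alpha))\le B$.

Put $\epsilon^2=K/(4m)\le1/4$. For $\gamma\in\{\pm1\}^K$, the population $G_\gamma$ draws a group $a$ uniformly, and then draws $j$ from $(1+\epsilon\gamma_af)M$. We bound the regret averaged over a uniform $\gamma$.

\emph{Revealing the group.} Fix a client $i$. An oracle that is also told the client's group $a$ outputs $U_a\otimes A_{\gamma_a}$. Here $A_\pm$ has density
\begin{equation}\label{eq:Apm}
p_M(y|x)\,\frac{1\pm\epsilon F_{n+1}(x,y)}{1\pm\epsilon F_n(x)},
\end{equation}
and $x$ is the $\{0,1\}^J$ part of $X_i$. By convexity, the squared Hellinger distance between the two oracles is at most the posterior probability of the wrong groups. Let $p_a$ be the density of $X_i$ in group $a$. The expectation of that posterior probability is
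\[
\frac1K\sum_{a\ne a'}\int\frac{p_ap_{a'}}{\sum_bp_b}\le\frac1K\sum_{a\ne a'}\int\sqrt{p_ap_{a'}}\le K(0.94)^n,
\]
because $1-h^2(U_a,U_{a'})=(2+\sqrt3)/4$. By the triangle inequality, the regret of client $i$ is at least
\begin{equation}\label{eq:informed}
\tfrac12\E\,h^2(U_a\otimes A_{\gamma_a},\hat P_i)-K(0.94)^n.
\end{equation}

\emph{Two-point comparison.} Fix $a$ and all bits of $\gamma$ except $\gamma_a$. Let $q_\pm$ be the two resulting densities of the other clients' data. The two populations have Hellinger affinity $1-(1-\sqrt{1-\epsilon^2})/K\ge1-1/(4m)$. So
\[
\int\min(q_+,q_-)\ge\tfrac12\Big(\int\sqrt{q_+q_-}\Big)^2\ge\tfrac12\Big(1-\frac1{4m}\Big)^{2m}\ge\tfrac14.
\]
Under either sign, the event that client $i$ is in group $a$ and has data $X_i$ has density at least $1/(2K)$ times that of $U_a^{\otimes n}\otimes P_M^n$. Moreover, for any $\hat P_i$,
\[
h^2(U_a\otimes A_+,\hat P_i)+h^2(U_a\otimes A_-,\hat P_i)\ge\tfrac12h^2(A_+,A_-).
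\]
Averaging over $\gamma$ and summing over $a$ gives
\[
\E\,h^2(U_a\otimes A_{\gamma_a},\hat P_i)\ge\tfrac1{32}\,\E_{x\sim P_M^n}h^2(A_+,A_-).
\]

The two densities in \eqref{eq:Apm} are at most $3p_M(y|x)$. They differ by at least $2\epsilon|F_{n+1}-F_n|\,p_M(y|x)$. So \eqref{eq:hel} gives $\E h^2(A_+,A_-)\ge\epsilon^2(V_{n+1}-V_n)/6$. By Lemma~\ref{lem:steep}, the first term of \eqref{eq:informed} is at least $cK\min\{s,\sqrt{Bs}\}/(mn)$. When $n\ge CL$, the second term is at most half of this.
\end{proof}

\section{Consequences for PCA, Autoencoders and Diffusion Models}\label{sec:app}
\begin{assumption}\label{ass:lip}
$\Theta\subseteq[-1,1]^d$, and $\KL(P_\theta\|P_{\theta'})\le A^2\|\theta-\theta'\|_\infty^2$ for some $A\ge1$ with $\log(Ad)\le L$.
\end{assumption}

This covers the three model classes of \cite{adept}. For probabilistic PCA with noise variance $\sigma_\epsilon^2$, the divergence is at most $\|U-U'\|_F^2/(2\sigma_\epsilon^2)$. For a decoder $\psi_\theta$ with Gaussian noise, it is at most $\E\|\psi_\theta(z)-\psi_{\theta'}(z)\|^2/(2\sigma_\epsilon^2)$. For a diffusion sampler with score network $\phi_\theta$, Girsanov's theorem bounds it by $\frac12\int_0^T\E\|\phi_\theta-\phi_{\theta'}\|^2dt$. So it is enough that the network be Lipschitz in its weights, uniformly in its input, with a polynomially bounded constant.

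\begin{corollary}\label{cor:app}
Under Assumption~\ref{ass:lip}, Algorithm~\ref{alg:one} with a grid of candidates has the following guarantees.
\begin{enumerate}
\item[(a)] \emph{Gaussian population.} Let $\Theta=[-1,1]^d$, and let $\theta_i$ be $\mathcal N(\mu,\sigma^2I)$ clipped to $\Theta$, with $\mu\in\Theta$ and $\sigma\in[0,1]$ unknown. If $n\ge CL^3d$, then $\Reg\le CL^4d^2/(mn)$.
\item[(b)] \emph{Shared backbone.} Let $\Theta=[-1,1]^{d_w}\times[-1,1]^{d_e}$ and $\theta_i=(w,e_i)$, where $w$ is common and unknown and the $e_i$ have a known law. If $n\ge CL^3d_e$, then $\Reg\le CL^4d_ed_w/(mn)$.
\item[(c)] \emph{Clusters.} Let $G$ have at most $k\le m$ atoms, with unknown locations and weights and no separation. If $n\ge CL^3$, then $\Reg\le CL^4kd/(mn)$.
\end{enumerate}
\end{corollary}

In (b) and (c), a client may have far fewer samples than the network has weights. The next corollary transfers these bounds to log loss and to dimensionality reduction.

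\begin{corollary}[Other losses]\label{cor:loss}
Let $\hat P_i$ be the output of Algorithm~\ref{alg:one} or~\ref{alg:two}, with $\theta_i\sim G$.
\begin{enumerate}
\item[(a)] Suppose $\int p_\theta^2/p_0\le e^b$ for some density $p_0$ and all $\theta$. Then the outputs $(1-\delta)\hat P_i+\delta P_0$ have KL regret at most $C(b+L)(\Reg+\delta)$. If likelihood ratios are at most $B$, one may take $b=\log B$.
\item[(b)] Let $\tau(\theta)=\int\phi\,dP_\theta$, where $\int\langle a,\phi\rangle^2dP_\theta\le v$ for all $\theta$ and all unit vectors $a$. Then the average squared error of $\int\phi\,d\hat P_i$ for $\tau(\theta_i)$ exceeds the Bayes risk by at most $8v\,\Reg$.
\end{enumerate}
\end{corollary}

For PCA with $r$ orthonormal components, take $\phi(x)=xx^\top-\sigma_\epsilon^2I$. Then $\tau=UU^\top$ is the projection onto the client's subspace, and one may take $v=r+2(1+\sigma_\epsilon^2)^2$.

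\section{Conclusion}
Up to logarithmic factors, not knowing the population costs $\min\{s,\sqrt{Bs}\}K/(mn)$ in the worst case. Collaboration can therefore match the hierarchical Bayes oracle for essentially any model that a client could learn once the population is known. Three things are not settled here. The lower bound is a worst case over models, and we do not know whether Gaussian decoders and diffusion models admit the factor $\sqrt s$ in place of $s$. The powers of $L$ are probably not optimal. Finally, both algorithms evaluate marginal likelihoods over all candidates, so they are not efficient in computation or communication.

\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Proofs for Arbitrary Models}\label{app:general}

\subsection{Proof of Lemma~\ref{lem:contract}}
Partition a carrier of $G$ into at most $e^s$ cells, each inside a Hellinger ball of radius $\sqrt{s/n}$. Do the same for $G'$. Call a pair of cells $(A,A')$ of positive mass \emph{far} if it contains a pair with $nh^2(\theta,\theta')>36s+4t$. For that pair,
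\[
h(\theta,\theta')>4\sqrt{s/n}+\sqrt{2(s+t)/n}.
\]
So the two enclosing balls are at distance at least $\sqrt{2(s+t)/n}$.

Hellinger balls are convex. Hence every predictive distribution of the conditioned prior $G|_A$ lies in the first ball, and likewise for $G'|_{A'}$. Integrating out one sample at a time gives
\[
\int\sqrt{p_{G|_A}\,p_{G'|_{A'}}}\le\big(1-2(s+t)/n\big)^\ell\le e^{-s-t}.
\]
Since $G_x(A)\le\sqrt{G_x(A)}$ and $p_G(x)G_x(A)=G(A)p_{G|_A}(x)$, we have
\[
\sqrt{p_Gp_{G'}}\;G_x(A)G'_x(A')\le\sqrt{G(A)G'(A')}\,\sqrt{p_{G|_A}\,p_{G'|_{A'}}}.
\]
Integrate, and sum over far pairs. The sums $\sum_A\sqrt{G(A)}$ and $\sum_{A'}\sqrt{G'(A')}$ are each at most $e^{s/2}$. \qed

\subsection{Proof of Lemma~\ref{lem:diff}}
Fix $Q$ and $r$. Let $\psi_k$ be the supremum of $\|\partial_{[k]}F(\emptyset)\|_2$ over all admissible $\Pi$ and $f$. Then $\psi_0\le1$. For $k\ge1$, put
\[
\Lambda_j=\frac{p_\theta(y_j)}{q(y_j)},\qquad u_j=\Lambda_j-1,\qquad v_j=|\sqrt{\Lambda_j}-1|.
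\]
Then $v_j^2\le|u_j|\le2v_j+v_j^2$. Also $\E v_j^2\le2r^2$ for $\Pi$-almost every $\theta$. A set subscript denotes a product, as in $u_D=\prod_{j\in D}u_j$, and $\Pi(\cdot)$ denotes integration over $\theta$.

\emph{Step 1: conditioning.} For nonempty $D\subsetneq[k]$, with $D^c=[k]\setminus D$, define
\[
A_D=\sum_{E\subseteq D}|\partial_{D^c}F(E)|,
\]
and set $A_{[k]}=2^k$. Given $y_D$ and $E\subseteq D$, consider the map $S\mapsto F(E\cup S)$ on subsets of $D^c$. It is identically zero, or it is the posterior mean for the prior $\Pi(\cdot|y_E)$. That prior is carried by the same ball. Therefore
\begin{equation}\label{eq:AD}
\E[A_D^2\mid y_D]^{1/2}\le2^{|D|}\psi_{k-|D|}.
\end{equation}

\emph{Step 2: a pointwise bound.} Define the following function of $y_D$:
\[
W_D=\min\{1,\Pi(|u_D|)\}\cdot\one\{\Pi(|u_E|)\le1\text{ for all }E\subsetneq D\}.
\]
We claim that
\begin{equation}\label{eq:pointwise}
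|\partial_{[k]}F(\emptyset)|\le\sum_{\emptyset\ne D\subseteq[k]}W_DA_D.
\end{equation}
Suppose first that $\Pi(|u_D|)>1$ for some $D$, and take a minimal such $D$. It is nonempty and has $W_D=1$. The claim then follows from
\[
\partial_{[k]}F(\emptyset)=\sum_{E\subseteq D}(-1)^{|D\setminus E|}\partial_{D^c}F(E).
\]
Otherwise $W_D=\Pi(|u_D|)$ for every $D$. Let $Z(S)=\Pi(\Lambda_S)$. Then $Z(S)F(S)=\Pi(f\Lambda_S)$ and $\partial_DZ(\emptyset)=\Pi(u_D)$. The discrete product rule gives
\[
\Pi(fu_{[k]})=\partial_{[k]}(ZF)(\emptyset)=\sum_{D\subseteq[k]}\Pi(u_D)\,\partial_{D^c}F(D).
\]
The term $D=\emptyset$ is $\partial_{[k]}F(\emptyset)$. The left side and the term $D=[k]$ together contribute at most $2W_{[k]}\le W_{[k]}A_{[k]}$. Every other term is at most $W_DA_D$ in absolute value. This proves \eqref{eq:pointwise}.

\emph{Step 3: the size of $W_D$.} Expanding the product gives
\[
\Pi(|u_D|)\le\sum_{E\subseteq D}2^{|D\setminus E|}\,\Pi(v_{D\setminus E}\,v_E^2).
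\]
Suppose $W_D\ne0$. For $E\subsetneq D$ we have $\Pi(v_E^2)\le\Pi(|u_E|)\le1$. So Cauchy--Schwarz gives
\[
\Pi(v_{D\setminus E}v_E^2)\le\Pi(v_E^2)^{1/2}\,\Pi(v_D^2)^{1/2}\le\Pi(v_D^2)^{1/2}.
\]
For $E=D$, use $\min\{1,\Pi(v_D^2)\}\le\Pi(v_D^2)^{1/2}$. Hence $W_D\le3^{|D|}\Pi(v_D^2)^{1/2}$. By independence of the $y_j$, we get $\|W_D\|_2\le(3\sqrt2\,r)^{|D|}$.

\emph{Step 4: induction.} Combining this with \eqref{eq:AD} and \eqref{eq:pointwise},
\[
\psi_k\le\sum_{t=1}^k\binom kt(6\sqrt2\,r)^t\,\psi_{k-t}.
\]
Suppose $\psi_j\le j!(13r)^j$ for all $j<k$. Since $6\sqrt2/13<2/3$, the right side is at most $k!(13r)^k(e^{2/3}-1)\le k!(13r)^k$. \qed

\subsection{Proof of Lemma~\ref{lem:degree}}
Let $T\subseteq[N]$ have size $k$, and let $\E_j$ integrate out $y_j$. The orthogonal projection $\prod_{j\in T}(I-\E_j)$ annihilates every function that omits a coordinate of $T$. It therefore has the same value on $F$ as on $\partial_TF([N]\setminus T)$. Apply Lemma~\ref{lem:diff} conditionally on the samples outside $T$. This gives
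\[
\sum_{S\supseteq T}\|F_S\|_2^2\le\|\partial_TF([N]\setminus T)\|_2^2\le k!^2(169r^2)^k.
\]
Summing over $T$ yields $\sum_S\binom{|S|}k\|F_S\|_2^2\le(169kNr^2)^k$. For $|S|>D\ge k$ we have $\binom{|S|}k\ge(D/k)^k$. So $\|F^{>D}\|_2^2\le(169/500)^k\le e^{-k}$. \qed

\subsection{Proof of Lemma~\ref{lem:curve}}
Put $N=n+1$, $F=F_N$ and $r^2=40s/n$. Let $X$ denote the first $n$ samples. Apply Lemma~\ref{lem:contract} with $G=G'=M$ and $t=L$. It shows that a posterior draw $\theta'$, given either $n$ or $N$ samples, satisfies $\Pr(h(\theta,\theta')>r)\le\delta$. With $\bar F(\theta)=\E[F\mid X,\theta]$, we have
\begin{equation}\label{eq:split}
V_N-V_n=\E\Var(F\mid X)=\E\Var(F\mid X,\theta)+\E\Var(\bar F(\theta)\mid X).
\end{equation}

\emph{The first term.} For almost every $\theta$, the ball of radius $r$ around $\theta$ has positive prior mass, since it contains the covering cell of $\theta$. Let $F^\theta$ be the posterior mean of $f$, given $N$ samples, when $M$ is conditioned on this ball. Then $|F-F^\theta|$ is at most twice the posterior mass outside the ball. So $\E(F-F^\theta)^2\le4\delta$.

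Given $\theta$, take Hoeffding decompositions and norms under $P_\theta^{\otimes N}$. Lemma~\ref{lem:degree} with $k=L$ and $D=500L^2Nr^2$ gives $\|(F^\theta)^{>D}\|_2^2\le\delta$. Hence $\E\|F^{>D}\|_2^2\le10\delta$. Since $F$ is symmetric,
\[
\E\Var(F\mid X,\theta)=\E\sum_{S\ni N}\|F_S\|_2^2=\E\sum_S\frac{|S|}N\|F_S\|_2^2\le500L^2r^2V_N+10\delta.
\]

\emph{The second term.} It equals $\frac12\E(\bar F(\theta)-\bar F(\theta'))^2$, where $\theta'$ is an independent posterior draw given $X$. When $h(\theta,\theta')\le r$, inequality \eqref{eq:hel} gives
\[
(\bar F(\theta)-\bar F(\theta'))^2\le4r^2\int F(X,y)^2\,(p_\theta+p_{\theta'})(y)\,dy.
\]
The integral has expectation $2V_N$. In the remaining case the square is at most $4$. So the second term of \eqref{eq:split} is at most $4r^2V_N+2\delta$. \qed

\subsection{Proof of Fact~\ref{fact:var}}
The formula for $F_n$ is Bayes' rule, and the bound on $V_n$ is \eqref{eq:hel}. Let $a$ and $b$ be the predictive densities under $G$ and $G'$, and let $w=(1+F_n)/2$. The next sample has density $wa+(1-w)b\le a+b$. Moreover,
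\[
F_{n+1}-F_n=\frac{1-F_n^2}2\cdot\frac{a-b}{wa+(1-w)b}.
\]
So the conditional variance of $F_{n+1}$ is at least $\frac14(1-F_n^2)^2\int(a-b)^2/(a+b)$. By \eqref{eq:hel}, this is at least $\frac12(1-F_n^2)^2d$. \qed

\subsection{Proof of Lemma~\ref{lem:exp}}
Let $\mu(dx)=\sqrt{p_Gp_{G'}}\,dx$. Its total mass is $1-\eta$, where $\eta=h^2(P_G^n,P_{G'}^n)$. Put $r^2=44s/n$, and take $c$ small enough that $\lambda\le1/r^2\le n/8$.

\emph{Large values of $d$.} Let $T=(nh^2(\theta,\theta')-36s)_+/4$. Integrating the tail bound of Lemma~\ref{lem:contract} gives $\int(G_x\otimes G'_x)(e^{T/2})\,d\mu\le2$. By convexity, $d(x)\le(G_x\otimes G'_x)(h^2)$. Jensen's inequality and $s\ge L$ then give $\int e^{n(d-r^2)/8}d\mu\le2\delta$. Hence
\[
\int_{d>r^2}e^{\lambda d}d\mu\le e\int e^{n(d-r^2)/8}d\mu\le2e\delta.
\]

\emph{Small values of $d$.} The prior $M$ of Fact~\ref{fact:var} has complexity at most $2s$. Since $n\ge CL^2s$, Lemma~\ref{lem:curve} can be rearranged to
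\[
V_{n+1}-V_n\le CL^2\frac sn V_n+C\delta.
\]
We have $\mu\le P_M^n$ and $1\le(1-F_n^2)^2+2F_n^2$. So Fact~\ref{fact:var} gives
\[
\int_{d\le r^2}d\,d\mu\le2(V_{n+1}-V_n)+2r^2V_n\le CL^2\frac sn\,\eta+C\delta.
\]
On this set $e^{\lambda d}\le1+2\lambda d$. For $c$ small enough, it follows that
\[
\int_{d\le r^2}e^{\lambda d}d\mu\le(1-\eta)+\eta+C\lambda\delta.
\]
Add the two bounds and use $\lambda\le n$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}
Let $d_\gamma$ be the function $d$ for the pair $(G,G_\gamma)$. Define
\[
\zeta_\gamma=\lambda d_\gamma+\tfrac12\log\frac{p_{G_\gamma}}{p_G},\qquad
Y=\sum_\gamma\pi(\gamma)\prod_{i=1}^me^{\zeta_\gamma(X_i)}.
\]
Lemma~\ref{lem:exp} gives $\int e^{\zeta_\gamma}dP_G^n\le1+Cn\delta$. So $\E Y\le e^{Cmn\delta}$.

Fix $\gamma$ attaining $\calR(G)$, which we may assume is finite. Keep only the term $\hat\gamma$ in $Y$, and then use the definition of $\hat\gamma$. This gives
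\[
\lambda\sum_id_{\hat\gamma}(X_i)\le\log Y+\frac12\sum_i\log\frac{p_G(X_i)}{p_{G_\gamma}(X_i)}+\log\frac1{\pi(\gamma)}.
\]
Take expectations and apply Jensen's inequality to $\log Y$. We obtain $\lambda\Reg\le Cn\delta+\calR(G)/2$. Since $n\delta\le1/m$, this is the claim.

Now let the $\theta_i$ be fixed, with empirical distribution $G$. The inequality of arithmetic and geometric means gives
\[
\prod_i\E e^{\zeta_\gamma(X_i)}\le\Big(\int e^{\zeta_\gamma}dP_G^n\Big)^m.
\]
The expected sum of log-likelihood ratios is still $m\KL(P_G^n\|P_{G_\gamma}^n)$. So the same proof applies. Finally, $G$ has at most $m\le e^L$ atoms. \qed

\section{Proofs for Bounded Likelihood Ratios}\label{app:bounded}
We use Markov's inequality for polynomials \cite{be}. A real polynomial $\Phi$ of degree at most $k$ satisfies $|\Phi'(0)|\le(2k^2/a)\max_{[0,a]}|\Phi|$.

\subsection{Proof of Lemma~\ref{lem:kl}}
Put $N=n+1$ and $\ell=\lceil n/2\rceil$, so that $n/2\le N-\ell\le n$. Let $\rho=1/(20\sqrt{Bs})$ and $M=(G+G')/2$. Draw $\theta$ from $G$ or from $G'$, and write $\E$ or $\E'$ accordingly. Then draw $x_1,\dots,x_N$ from $P_\theta$, and draw $\hat\theta$ from the posterior of $M$ given $x_1,\dots,x_\ell$. For $j>\ell$ and $z\in\mathbb C$, define
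\[
u_j=\frac{p_{\hat\theta}(x_j)}{p_\theta(x_j)}-1,\qquad S=\sum_{j>\ell}u_j,\qquad\Lambda_z=\prod_{j>\ell}(1+zu_j).
\]
For $z\in[0,1]$, replace each $x_j$ with $j>\ell$, independently with probability $z$, by a draw from $P_{\hat\theta}$. Let $P_z$ and $P'_z$ be the resulting laws of the dataset. They are the images of $P_G^N$ and $P_{G'}^N$ under one Markov kernel. Also $P_z(\phi)=\E[\phi\Lambda_z]$ and $P'_z(\phi)=\E'[\phi\Lambda_z]$.

\emph{Step 1: moment bounds.} All bounds in this step hold for both $\E$ and $\E'$. Given $\theta$ and $\hat\theta$, the $u_j$ are independent and centered, with $|u_j|\le B$. Their variance is at most $2(1+\sqrt B)^2h^2\le8Bh^2$, where $h=h(\theta,\hat\theta)$.

Lemma~\ref{lem:contract}, applied to the pair $(M,M)$, gives $\Pr(nh^2>36s+4t)\le2e^{-t}$ under either $G$ or $G'$. Since $8B\rho^2=1/(50s)$, it follows that $\E\exp(8B\rho^2nh^2)\le3$.

We have $\rho B\le1$, and $e^t\le1+t+t^2$ for $|t|\le1$. Also, the conditional mean of $|1+zu_j|^2$ is at most $1+8B|z|^2h^2$. Therefore
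\begin{equation}\label{eq:mom}
\E e^{\rho|S|}\le6,\qquad\E|\Lambda_z|\le3\quad\text{for }|z|\le\rho.
\end{equation}
For real $z\in[0,\rho/L]$ we have $0\le\Lambda_z\le e^{\rho|S|/L}$. So $\Lambda_z\le e+e\delta\Lambda_z^L\le e+e\delta e^{\rho|S|}$. Thus, for $0\le\phi\le1$,
\begin{equation}\label{eq:compare}
P_z(\phi)\le eP_0(\phi)+C\delta,\qquad P'_z(\phi)\le eP'_0(\phi)+C\delta.
\end{equation}

\emph{Step 2: reduction to a slope.} Let $g=\log(p_G/p_{G'})$ on datasets of length $N$. Then $|g|\le N\log B\le2n^2$. For a bounded function $\phi$ of the dataset, define the polynomial
\[
w_\phi(z)=\E[\phi\Lambda_z]-\E'[(e^\phi-1)\Lambda_z].
\]
Then $w_g(0)=D_N$.

Weighting by $1+u_j$ corresponds to replacing $x_j$ by a draw from $P_{\hat\theta}$. The resulting dataset is a randomized function of the other $n$ samples. Any two laws satisfy $P(\phi)-Q(e^\phi-1)\le\KL(P\|Q)$. By data processing,
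\[
\E[g(1+u_j)]-\E'[(e^g-1)(1+u_j)]\le D_n.
\]
Subtract $w_g(0)$ and sum over $j>\ell$. This gives
\begin{equation}\label{eq:slope}
\frac n2\,(D_N-D_n)\le|w_g'(0)|.
\end{equation}

Let $g_0$ be $g$ clipped to $[-1,1]$, and let $g_+=\max\{g,0\}$. We have $D_N=\E'\varphi(g)$, where $\varphi(g)=ge^g-e^g+1$. The function $\varphi$ is of order $g^2$ on $[-1,1]$, of order $ge^g$ for $g>1$, and of order $1$ for $g<-1$. Consequently
\begin{equation}\label{eq:phi}
(1+e^g)g_0^2+\one_{|g|>1}\big(|g|e^g+(1+g_+)e^{g_+}\big)\le C\varphi(g).
\end{equation}

\emph{Step 3: the clipped test.} For $z\in[0,\rho/L]$, write
\[
w_{g_0}(z)=(P_z-P'_z)(g_0)-P'_z(e^{g_0}-1-g_0).
\]
By \eqref{eq:compare} and \eqref{eq:phi}, $(P_z+P'_z)(g_0^2)\le C(D_N+\delta)$. By data processing, $h^2(P_z,P'_z)\le D_N$. Apply \eqref{eq:hel} to the first term, and $0\le e^{g_0}-1-g_0\le g_0^2$ to the second. We get
\[
|w_{g_0}(z)|\le C(D_N+\delta)\qquad\text{on }[0,\rho/L].
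\]
By \eqref{eq:mom}, $|w_{g_0}|\le9$ on the disc $|z|\le\rho$. So by Cauchy's estimates, the Taylor polynomial of degree $L$ differs from $w_{g_0}$ on $[0,\rho/L]$ by at most $9\sum_{j>L}L^{-j}\le9\delta$. Markov's inequality for this polynomial gives
\[
|w_{g_0}'(0)|\le CL^3\rho^{-1}(D_N+\delta).
\]

\emph{Step 4: the remainder.} With $Y=\rho|S|$, we have
\begin{align*}
\rho\,|w_g'(0)-w_{g_0}'(0)|&=\rho\,\big|\E[(g-g_0)S]-\E'[(e^g-e^{g_0})S]\big|\\
&\le\E\big[\one_{|g|>1}|g|Y\big]+\E'\big[\one_{|g|>1}e^{g_+}Y\big].
\end{align*}
Use $Y\le a+e^{Y-a}$, with $a=L$ in the first term and $a=L+g_+$ in the second. By \eqref{eq:mom} and $|g|\le2n^2$, the sum is at most
\[
\E'\big[\one_{|g|>1}\big(L|g|e^g+(L+g_+)e^{g_+}\big)\big]+Cn^2\delta.
\]
By \eqref{eq:phi}, this is at most $C(LD_N+n^2\delta)$. Together with Step 3 and \eqref{eq:slope}, this proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:bounded}}
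Since $n\ge CL^3\sqrt{Bs}$, Lemma~\ref{lem:kl} can be rearranged to
\[
D_{n+1}-D_n\le CL^3\frac{\sqrt{Bs}}n\,(D_n+n^2\delta).
\]
The population $\hat G_i$ is carried by $\Theta$ and is independent of $X_i$. Given the other clients' data, the KL regret of client $i$ is therefore $D_{n+1}-D_n$ with $G'=\hat G_i$. As in \cite{yb}, convexity and the chain rule give
\[
\E\KL(P_G^n\|P_{\hat G_i}^n)\le\frac1m\KL\Big((P_G^n)^{\otimes m}\,\Big\|\,\sum_\gamma\pi(\gamma)(P_{G_\gamma}^n)^{\otimes m}\Big)\le\calR(G).
\]
Finally, $n^2\delta\le1/m$. \qed

\section{Proofs for the Applications}

\subsection{Proof of Corollary~\ref{cor:app}}
Let $\pi$ be uniform, and discretize each unknown real parameter with mesh $\Delta=e^{-2L}$. Each parameter adds at most $CL$ to $\log|\Gamma|$, and $nA^2d\Delta^2\le1/m$. For any coupling of $\theta\sim G$ and $\theta'\sim G_\gamma$, joint convexity gives
\[
\KL(P_G^n\|P_{G_\gamma}^n)\le nA^2\,\E\|\theta-\theta'\|_\infty^2.
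\]
A $k$-dimensional cube in $\Theta$ has complexity at most $CkL$, as one sees by dividing it into cubes of side at most $1/(A\sqrt n)$.

In (a), couple the two populations through the same standard Gaussian vector. Then $\E\|\theta-\theta'\|_\infty^2\le Cd\Delta^2$. So $s=CdL$ and $\calR(G)\le CdL/m$.

In (b), couple them through the same embedding. Each population lives on a $d_e$-dimensional cube. So $s=Cd_eL$ and $\calR(G)\le Cd_wL/m$.

In (c), take the atoms from a $\Delta$-net of $\Theta$. Replace each weight $w_a$ by
\[
\frac{\lceil kmw_a\rceil}{\sum_b\lceil kmw_b\rceil}\ge\frac m{m+1}\,w_a.
\]
This adds at most $1/m$ to the divergence, and there are at most $(km+1)^k$ such weight vectors. Every population has at most $k\le e^L$ atoms. So $s=L$ and $\calR(G)\le CkdL/m$.

Theorem~\ref{thm:general} now gives all three bounds. \qed

\subsection{Proof of Corollary~\ref{cor:loss}}
(a) This is a standard comparison (see \cite{ws}). For $t\ge0$,
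\[
t\log t-t+1\le(3+\log_+t)(\sqrt t-1)^2.
\]
To check this, put $t=z^2$. Use $\log z\le z-1$ for $z\le1$, and $\log z\le(z^2-1)/(2z)$ for $z\ge1$.

Let $P=P_G(\cdot|X_i)$, $Q=(1-\delta)\hat P_i+\delta P_0$ and $t=p/q$. Then
\[
\log_+t\le b+2L+\big(\log(p/p_0)-b-L\big)_+ .
\]
Where $t>1$, we have $q(\sqrt t-1)^2\le p$. By convexity, $\int p^2/p_0\le e^b$. Hence
\[
\KL(P\|Q)\le2(3+b+2L)\,h^2(P,Q)+e^{-b-L}\int\frac{p^2}{p_0}\le C(b+L)\big(h^2(P,\hat P_i)+\delta\big).
\]
If likelihood ratios are at most $B$, take $p_0$ to be any density of the model.

(b) Given all the data, the posterior mean of $\tau(\theta_i)$ is $\int\phi\,dP_G(\cdot|X_i)$. So the excess risk is the expected squared distance between this vector and $\int\phi\,d\hat P_i$. Both distributions are mixtures of the $P_\theta$. Applying \eqref{eq:hel} to $\langle a,\phi\rangle$ for unit vectors $a$ bounds the squared distance by $8v\,h^2(P_G(\cdot|X_i),\hat P_i)$. \qed

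\end{document}
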